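# Stochastic optimal self-path-dependent control with a large upper bound: Slow convergence in a volatility model and Hardy's constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo and Xu characterized the value functions of stochastic control problems whose controls are non-decreasing and bounded by a constant $\bar c$, and left the removal of this bound open. In this paper, we show that the passage $\bar c\to\infty$ can be slower than every power of $\bar c$. We consider $\mathrm dX=u\,\mathrm dW$ in $\mathbb R^N$, with a positive initial control level and a Lipschitz terminal cost that differs from its subharmonic envelope on a bounded set $\mathcal O$. If $\mathcal O$ is nonempty and the envelope is not harmonic near any point of $\partial\mathcal O$, the error caused by the bound is $\exp(-(\sqrt\mu+o(1))\sqrt{\log\bar c})$, where $\mu$ is the best constant in Hardy's inequality on $\mathcal O$. Without this last condition, the worst error is $\exp(-(\frac12+o(1))\sqrt{\log\bar c})$ for $N=1$, $\exp(-\Theta((\log\bar c)^{1/4}))$ for $N=2$, and $(\log\bar c)^{-N/(2N-4)+o(1)}$ for $N\geqslant3$. If the controls may also decrease, the same limit is reached with error $O(\sqrt{\log\bar c}/\bar c)$.

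## 1 Introduction

Many decisions can be revised upward but not downward. Dybvig (1995) modeled this by a ratcheting constraint on consumption. Albrecher, Azcue and Muler (2020, 2022) studied ratcheted dividend rates through viscosity solutions, and Guan and Xu (2024, 2026) obtained strong solutions and optimal feedback strategies. Albrecher, Azcue and Muler (2023) examined large maximal rates under a drawdown constraint. In these models the constrained control acts on the drift.

Guo and Xu (2024) allowed it to act on a general drift and diffusion coefficient. Their main theorem identifies the value function as the unique viscosity solution of a variational inequality, within a class defined by certain Hölder estimates. Their controls have a finite upper bound $\bar c$, on which the estimates may depend, and they leave the unbounded case to future work.

In this paper, we ask how much survives when $\bar c\to\infty$. We take the simplest instance of their model with controlled diffusion, in which the control is the volatility. In the limit the terminal cost is replaced by its subharmonic envelope, so their estimate in time is lost. This effect is familiar as face-lifting; see Broadie, Cvitanić and Soner (1998) and Cvitanić, Pham and Touzi (1999).

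Our main results concern the rate. Truncation errors have been studied for controls with no monotonicity constraint, for example by Bénézet, Nefzaoui-Blanchard and Pulido (2026), but we know of no earlier rate for a ratcheted volatility. We assume that the terminal cost is Lipschitz and agrees with its envelope outside a bounded set. Under a nondegeneracy condition, Theorem 4.1 shows that the logarithm of the error is $-(\sqrt\mu+o(1))\sqrt{\log\bar c}$, with $\mu$ a Hardy constant, however smooth the cost is. Theorem 4.2 drops that condition and finds the worst rate in every dimension. For $N\geqslant3$ it is only a power of $\log\bar c$. These lower bounds limit any general theory for the class of Guo and Xu. They say nothing about models in which only the drift is controlled.

The mechanism is as follows. A ratcheting controller cannot switch the noise off. At time $t$ it is committed to a further variance of at least $u_t^2(T-t)$. To finish near a target, it must keep this commitment small compared with the squared distance to the target. It must therefore renew the commitment many times, and the control grows geometrically with the number of renewals.

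This resembles the walk on spheres of Muller (1956), and the closest earlier work in method is that of Binder and Braverman (2012). They showed that this walk needs, in the worst case, of order $\log^2(1/\varepsilon)$ steps for $N=2$ and $\varepsilon^{-(2-4/N)}$ steps for $N\geqslant3$ to come within $\varepsilon$ of the boundary. These quantities reappear in Lemma 4.5, and their results guided our examples. In our problem the steps are controlled and may overshoot, and the lower bounds must hold for all controls.

The paper proceeds in three further sections. Section 2 sets up the model. Section 3 collects basic properties and treats the problem without ratcheting. Section 4 states and proves the main results.

## 2 Problem Formulation

Let $W$ be a standard $N$-dimensional Brownian motion with augmented natural filtration $\{\mathcal F_t\}$. Fix $T>0$, $x\in\mathbb R^N$ and $c>0$. For $\bar c>c$, let $\mathscr C[c,\bar c]$ be the set of adapted, right-continuous, non-decreasing processes with values in $[c,\bar c]$. The state and the value are
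$$X_t=x+\int_0^tu_s\,\mathrm dW_s,\qquad V^{\bar c}(0,x,c)=\inf_{u\in\mathscr C[c,\bar c]}\mathbb E[H(X_T)].\tag{2.1}$$
This is the problem of Guo and Xu with $b=0$, $f=0$ and $\sigma(t,x,u)=uI_N$. These coefficients satisfy both of their assumptions with $\kappa=1$. We start at time $0$ to simplify notation. All arguments apply to an initial time $t<T$, with $T-t$ in place of $T$.

Write $B(z,r)$ for an open ball and $B_r=B(0,r)$.

**Assumption 2.1.** The function $H$ is $1$-Lipschitz and has a subharmonic minorant that equals $H$ outside $B_1$.

The Lipschitz constant and the radius are normalizations: we may multiply $H$ by a constant and rescale space and time without changing the range of the controls. Let $h$ be the supremum of all subharmonic minorants of $H$, called its envelope. For $N=1$ this is the convex envelope. Put
$$g=H-h,\qquad \mathcal O=\{g>0\}\subset B_1,\qquad d(z)=\operatorname{dist}(z,\mathbb R^N\setminus\mathcal O)\leqslant1.$$

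Let $p_y$ be the centered Gaussian density with covariance $yI_N$, and let $P_yv=p_y*v$, with $P_0v=v$. We study the error
$$\mathcal E(\bar c)=V^{\bar c}(0,x,c)-P_{y_0}h(x),\qquad y_0=c^2T,\tag{2.2}$$
which is non-increasing in $\bar c$.

Assumption 2.1 is in force throughout. The letter $K$ denotes positive constants that may change from line to line. They may depend on $N,T,x,c,H$, but not on $\bar c$, the control, or the auxiliary parameters of the lemmas.

## 3 Basic Properties of the Value Function

**Lemma 3.1.** The function $h$ is $1$-Lipschitz, subharmonic on $\mathbb R^N$, and harmonic in $\mathcal O$. Hence $g$ is $2$-Lipschitz and $0\leqslant g\leqslant2d$. The nonnegative measure $\nu=\frac12\Delta h$ satisfies
$$P_yh(z)-h(z)=\int_0^y\!\!\int p_s(z-w)\,\nu(\mathrm dw)\,\mathrm ds.\tag{3.1}$$

*Proof.* If $v$ is a subharmonic minorant of $H$, so is $v(\cdot+w)-|w|$. Thus $h$ is $1$-Lipschitz. The sub-mean value inequality passes to the supremum, so $h$ is subharmonic.

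On a sufficiently small ball around a point of $\mathcal O$, we have $\max h<\min H$. The Poisson modification of $h$ on this ball is then still a subharmonic minorant, so it equals $h$. Finally, (3.1) follows by integrating $\partial_sP_sh=p_s*\nu$. ∎

For a control $u$, define the *committed variance* and a stopping time by
$$Y_t=u_t^2(T-t),\qquad \rho_0=\inf\Big\{t:\int_0^tu_s^2\,\mathrm ds\geqslant y_0\Big\}\leqslant T.$$

**Lemma 3.2.** Let $u\in\mathscr C[c,\bar c]$. Then $X_{\rho_0}$ has density $p_{y_0}(\cdot-x)$. If $v$ is Lipschitz and subharmonic and $\rho\in[\rho_0,T]$ is a stopping time, then
$$\mathbb E[v(X_T)]\geqslant\mathbb E[P_{Y_\rho}v(X_\rho)]\geqslant\mathbb E[v(X_\rho)]\geqslant P_{y_0}v(x).\tag{3.2}$$
Consequently,
$$\mathbb E[H(X_T)]-P_{y_0}h(x)\geqslant\mathbb E\big[g(X_T)+(P_{Y_\rho}h-h)(X_\rho)\big]\geqslant0.\tag{3.3}$$

*Proof.* For each $\xi\in\mathbb R^N$, the process $\exp(i\xi\cdot X_t+\frac12|\xi|^2\int_0^tu_s^2\,\mathrm ds)$ is a bounded martingale. Optional sampling gives the law of $X_{\rho_0}$.

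Since $u$ is non-decreasing, the time $\rho'=\inf\{t\geqslant\rho:\int_\rho^tu_s^2\,\mathrm ds\geqslant Y_\rho\}$ is at most $T$. By the same martingale, given $\mathcal F_\rho$, the increment $X_{\rho'}-X_\rho$ is centered Gaussian with covariance $Y_\rho I_N$.

Mollification and Itô's formula show that $v(X)$ is a submartingale. Sampling it at $\rho_0\leqslant\rho\leqslant\rho'\leqslant T$ gives (3.2). Taking $v=h$ gives (3.3). ∎

For comparison, let $\widetilde V^{\bar c}$ be the infimum in (2.1) over all progressively measurable controls with values in $[c,\bar c]$.

**Lemma 3.3.** For all large $\bar c$,
$$0\leqslant\widetilde V^{\bar c}(0,x,c)-P_{y_0}h(x)\leqslant K\sqrt{\log\bar c}\,/\,\bar c.$$

*Proof.* The inequality $\mathbb E[h(X_T)]\geqslant\mathbb E[h(X_{\rho_0})]$ does not use monotonicity, so the lower bound holds.

Put $\eta=\bar c^{-2}\log\bar c$ and $\tau=T\wedge\inf\{t\geqslant T-\eta:X_t\notin\mathcal O\}$. Use the control $\bar c$ on $[T-\eta,\tau)$ and $c$ at all other times. By harmonicity, $\mathbb E[h(X_\tau)]=\mathbb E[h(X_{T-\eta})]\leqslant P_{y_0}h(x)$. A Brownian motion stays in $B_1$ for time $s$ with probability at most $Ke^{-s}$, so $\mathbb E[g(X_\tau)]\leqslant K/\bar c$. Finally, $\mathbb E|X_T-X_\tau|\leqslant c\sqrt{N\eta}$. ∎

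Our upper and lower estimates share one computation. Given $m>0$ and $t_1\in(0,T)$, define
$$L(t)=\Big(1+\frac m2\log^+\frac{T-t}{T-t_1}\Big)^{1/2},\qquad M_t=e^{-L(t)}\varphi(X_t).\tag{3.4}$$
For $t<t_1$ we have $L'(t)=-m/(4L(t)(T-t))$. Let $\delta$ be any positive function. While $t<t_1$ and $X_t$ lies in an open set where $\varphi$ is $C^2$, Itô's formula shows that the drift of $M$ is
$$\frac{mM_t}{2(T-t)}\Big(\frac1{2L(t)}-\frac{Y_t}{\delta(X_t)^2}\Big)+\frac{u_t^2e^{-L(t)}}2\Big(\Delta\varphi+\frac{m\varphi}{\delta^2}\Big)(X_t).\tag{3.5}$$

## 4 Removal of the Upper Bound and Rate of Convergence

### 4.1 Main Results

When $\mathcal O$ is nonempty, its Hardy constant is
$$\mu=\inf_{0\neq\psi\in C_c^\infty(\mathcal O)}\frac{\int|\nabla\psi|^2}{\int\psi^2/d^2}.$$
For a bounded convex domain, $\mu=1/4$; see Marcus, Mizel and Pinchover (1998). Applying this to each component shows that $\mu=1/4$ whenever $N=1$.

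To identify the exact constant in the rate, we use the following condition.

**Assumption 4.1.** The set $\mathcal O$ is nonempty and $\partial\mathcal O\subset\operatorname{supp}\nu$.

**Theorem 4.1.** Suppose Assumptions 2.1 and 4.1 hold. Then, for every $T>0$, $x\in\mathbb R^N$ and $c>0$,
$$\lim_{\bar c\to\infty}\frac{\log\mathcal E(\bar c)}{\sqrt{\log\bar c}}=-\sqrt\mu.$$

For example, $H(z)=\big||z|-1\big|$ has $h(z)=(|z|-1)^+$ and $\mathcal O=B_1$, so the limit is $-1/2$. The same limit holds for every $1$-Lipschitz $H$ that is positive in $B_1$ and equals $\sqrt{1+(|z|-1)^2}-1$ outside. Such an $H$ can be $C^\infty$.

**Theorem 4.2.** Write $F=\log\bar c$. Under Assumption 2.1 alone, the upper bounds below hold for all large $\bar c$. For each $N$ there is a single $H$ satisfying Assumption 2.1, independent of $\bar c,T,x,c$, for which the lower bound holds for all large $\bar c$.

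| Dimension | Upper bound on $\mathcal E(\bar c)$, for every $H$ | Lower bound on $\mathcal E(\bar c)$, for one $H$ |
|---|---|---|
| $N=1$ | $F^K\exp(-\frac12F^{1/2})$ | $\exp(-(\frac12+o(1))F^{1/2})$ |
| $N=2$ | $\exp(-\frac13F^{1/4})$ | $\exp(-KF^{1/4})$ |
| $N\geqslant3$ | $F^{-N/(2N-4)}(\log F)^K$ | $F^{-N/(2N-4)}(\log F)^{-K}$ |

By Lemma 3.3, the lower bounds in both theorems also hold for $V^{\bar c}-\widetilde V^{\bar c}$. They are therefore caused by the ratcheting constraint.

**Corollary 4.3.** Under Assumption 2.1, $V^{\bar c}(t,x,c)\downarrow P_{c^2(T-t)}h(x)$ as $\bar c\to\infty$, for $t<T$ and $c>0$. If $\mathcal O\neq\emptyset$, the time estimate
$$|V^{\bar c}(t,x,c)-H(x)|\leqslant K(1+|x|)(T-t)^{1/2}$$
of Guo and Xu (2024, Lemma 3.1) cannot hold with a constant independent of $t$ and $\bar c$.

*Proof.* The convergence follows from (3.3) and Theorem 4.2. For $x\in\mathcal O$, the limit tends to $h(x)<H(x)$ as $t\uparrow T$. ∎

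Section 4.2 proves all the upper bounds. Section 4.3 proves the lower bound in Theorem 4.1, and Section 4.4 constructs the examples for Theorem 4.2.

### 4.2 Upper Bounds

For $\varepsilon>0$, put $\mathcal O_\varepsilon=\{d>\varepsilon\}$. We first turn an inequality of the form
$$\int|\nabla\psi|^2\geqslant m'\int\frac{\psi^2}{d^2}\qquad\text{for all }\psi\in C_c^\infty(\mathcal O_\varepsilon)\tag{4.1}$$
into a good control. As is usual in ratcheting problems, the control is a running maximum.

**Lemma 4.4.** Suppose $0<\varepsilon\leqslant\sqrt{y_0/2}$, $\varepsilon\bar c>c$ and $\bar c\geqslant ec$. Suppose (4.1) holds and $0<m<m'$. Put $\Lambda=(1+m\log(\varepsilon\bar c/c))^{1/2}$. Then
$$\mathcal E(\bar c)\leqslant K\Lambda\varepsilon+K\Lambda^{1+N/2}\log(\bar c/c)\,\frac{e^{-\Lambda}}{m'-m}.\tag{4.2}$$

*Proof.* **Step 1: a supersolution.** By (4.1) and the Lax–Milgram theorem, there is $\varphi\in H_0^1(\mathcal O_\varepsilon)$ with
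$$-\Delta\varphi=m\varphi/d^2+1/d.$$
Testing with $\varphi^-$ gives $\varphi\geqslant0$, and interior regularity gives $\varphi\in C^2(\mathcal O_\varepsilon)$. We set $\varphi=0$ outside $\mathcal O_\varepsilon$, which makes $\varphi$ lower semicontinuous. Testing with $\varphi$ gives
$$(m'-m)\|\varphi/d\|_2^2\leqslant\int\varphi/d\leqslant|B_1|^{1/2}\|\varphi/d\|_2.$$
Since $d\leqslant1$, it follows that $\int\varphi\leqslant|B_1|/(m'-m)$.

For $z\in\mathcal O_\varepsilon$, we have $-\Delta\varphi\geqslant1/(2d(z))$ on $B(z,d(z)-\varepsilon)$. Comparison with a quadratic gives $\varphi(z)\geqslant(d(z)-\varepsilon)^2/(4Nd(z))$. Hence
$$d\leqslant2\varepsilon+4N\varphi\quad\text{on }\mathbb R^N.\tag{4.3}$$

**Step 2: the control.** Put $t_0=T-\varepsilon^2/c^2$ and $t_1=T-\bar c^{-2}$, so that $T/2\leqslant t_0<t_1$. Define $L$ and $M$ by (3.4). Then $L(t_0)=\Lambda$ and $L(t_1)=1$. Let $u_t=c$ for $t<t_0$. For $t\geqslant t_0$, let
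$$u_t=c\vee\max_{t_0\leqslant s\leqslant t\wedge\tau}\frac{d(X_s)}{\sqrt{2L(s)(T-s)}},\qquad\tau=t_1\wedge\inf\{t\geqslant t_0:d(X_t)\leqslant\varepsilon\}.$$
Without the stopping at $\tau$, this feedback is Lipschitz in the supremum norm on $[t_0,t_1]$, so the state equation has a strong solution. We follow that solution until $\tau$ and then freeze the control. Since $d\leqslant1$ and $L\geqslant1$, we have $u\in\mathscr C[c,\bar c]$.

On $[t_0,\tau)$ we have $Y_t\geqslant d(X_t)^2/(2L(t))$. Thus (3.5), with $\delta=d$, is nonpositive. The density of $X_{t_0}$ is at most $(\pi y_0)^{-N/2}$. Localization and Fatou's lemma give, for every stopping time $\rho\in[t_0,\tau]$,
$$\mathbb E[M_\rho]\leqslant\mathbb E[M_{t_0}]\leqslant KA,\qquad A:=\frac{e^{-\Lambda}}{m'-m}.\tag{4.4}$$
At time $\tau$, either $d(X_\tau)\leqslant\varepsilon$ or $L(\tau)=1$. So (4.3) and (4.4) imply
$$\mathbb E[d(X_\tau)]\leqslant2\varepsilon+KA.\tag{4.5}$$

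**Step 3: the commitment left at $\tau$.** Put $\eta=1/\Lambda\in(0,1)$ and
$$\tau_k=\inf\{t\in[t_0,T]:u_t\geqslant c(1+\eta)^k\},\qquad k\geqslant1,$$
with $\inf\emptyset=\infty$. The time $\tau_k$ can be finite only if $k\leqslant2\Lambda\log(\bar c/c)$. When it is finite, $\tau_k\leqslant\tau$ and the running maximum is attained at $\tau_k$, so that
$$Y_{\tau_k}=\frac{d(X_{\tau_k})^2}{2L(\tau_k)}.$$

Let $E_k$ be the event that $\tau_k<\infty$ and $|X_t-X_{\tau_k}|\geqslant(1-\eta)d(X_{\tau_k})$ for some $t\in[\tau_k,\tau_{k+1}\wedge T]$. The integral of $u^2$ over this interval is at most $(1+\eta)^2Y_{\tau_k}$. Doob's inequality for $\exp((1-\eta)|W_s|^2/(2y))$ gives
$$\mathbb P\Big(\sup_{s\leqslant y}|W_s|\geqslant r\Big)\leqslant\eta^{-N/2}e^{-(1-\eta)r^2/(2y)}.$$
After a time change we obtain, on $\{\tau_k<\infty\}$,
$$\mathbb P(E_k\mid\mathcal F_{\tau_k})\leqslant\Lambda^{N/2}\exp\Big(-\frac{(1-\eta)^3}{(1+\eta)^2}L(\tau_k)\Big)\leqslant\Lambda^{N/2}e^{5-L(\tau_k)}.$$
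Here we used $(1-\eta)^3(1+\eta)^{-2}\geqslant1-5\eta$ and $L(\tau_k)\leqslant\Lambda$. By (4.4) with $\rho=\tau_k\wedge\tau$,
$$\mathbb E[\varphi(X_{\tau_k})\mathbf 1_{E_k}]\leqslant K\Lambda^{N/2}A.\tag{4.6}$$

If $\tau_1=\infty$, then $\sqrt{Y_\tau}\leqslant2\varepsilon$. Otherwise, let $k$ be the last index with $\tau_k<\infty$. Then $\sqrt{Y_\tau}\leqslant2d(X_{\tau_k})$. Outside $E_k$ we have $d(X_{\tau_k})\leqslant\Lambda d(X_\tau)$, and on $E_k$ we use (4.3). In all cases,
$$\sqrt{Y_\tau}\leqslant4\varepsilon+2\Lambda d(X_\tau)+8N\sum_k\varphi(X_{\tau_k})\mathbf 1_{E_k}.\tag{4.7}$$

**Step 4: the cost.** Since $h$ is harmonic in $\mathcal O$, we have $\mathbb E[h(X_\tau)]=\mathbb E[h(X_{t_0})]\leqslant P_{y_0}h(x)$. The control is constant after $\tau$, so
$$\mathbb E[H(X_T)]\leqslant P_{y_0}h(x)+2\,\mathbb E[d(X_\tau)]+\sqrt N\,\mathbb E\big[\sqrt{Y_\tau}\big].$$
Inserting (4.5)–(4.7) proves (4.2). ∎

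Next we establish (4.1) with no condition on the shape of $\mathcal O$. We use the standard vector field method for Hardy inequalities; see Barbatis, Filippas and Tertikas (2004).

**Lemma 4.5.** For $0<\varepsilon<1/2$, inequality (4.1) holds with $m'=1/4$ if $N=1$, with $m'=1/(4\log^2\varepsilon)$ if $N=2$, and with $m'=\varepsilon^{2-4/N}/5$ if $N\geqslant3$.

*Proof.* The function $d(z)^2-|z|^2$ is concave, and $|\nabla d|=1$ a.e. in $\mathcal O$. Hence $\Delta d\leqslant(N-1)/d$ in $\mathcal O$ in the sense of distributions.

Let $q\geqslant0$ be continuous and piecewise $C^1$ on $[\varepsilon,1]$. Expand $\int|\nabla\psi-\psi q(d)\nabla d|^2\geqslant0$ and test the bound on $\Delta d$ with $q(d)\psi^2$. This yields
$$\int|\nabla\psi|^2\geqslant\int Q(d)\psi^2,\qquad Q(r)=-q'(r)-\frac{N-1}rq(r)-q(r)^2.$$

For $N=1$, take $q=1/(2r)$, which gives $Q=1/(4r^2)$.

For $N=2$, put $\lambda=\log(1/\varepsilon)$ and take $q=\log(1/r)/(2\lambda^2r)$. Then $Q\geqslant1/(2\lambda^2r^2)-1/(4\lambda^2r^2)$, as required.

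For $N\geqslant3$, put $a=\varepsilon^{1-2/N}$ and $w=(\varepsilon/r)^{N-2}\leqslant1$, so that $w=a^2$ at $r=a$. Take $q=(w+w^2-a^2-a^4)^+/(4r)$. Then $Q=0$ for $r>a$, while for $r<a$,
$$Q\geqslant\frac{(N-2)(w^2+a^2+a^4)-w^2}{4r^2}\geqslant\frac{a^2}{4r^2}.$$
Thus $\int_{\{d<a\}}\psi^2/d^2\leqslant4a^{-2}\int|\nabla\psi|^2$. Poincaré's inequality on $B_1$ gives $\int_{\{d\geqslant a\}}\psi^2/d^2\leqslant a^{-2}\int|\nabla\psi|^2$. Adding the two bounds finishes the proof. ∎

*Proof of the upper bounds in Theorems 4.1 and 4.2.* If $\mu=0$, the upper bound in Theorem 4.1 holds because $\mathcal E$ is non-increasing. If $\mu>0$, apply Lemma 4.4 with
$$m'=\mu,\qquad m=\mu(1-1/F),\qquad\varepsilon=e^{-\sqrt{\mu F}}.$$
Then $\Lambda=\sqrt{\mu F}+O(1)$, so $\mathcal E(\bar c)\leqslant F^Ke^{-\sqrt{\mu F}}$. The same choice with $1/4$ in place of $\mu$ settles the case $N=1$ of Theorem 4.2.

For $N\geqslant2$, take $m'$ from Lemma 4.5 and $m=m'/2$. If $N=2$, choose $\varepsilon=\exp(-F^{1/4})$. Then $\Lambda\sim F^{1/4}/\sqrt8$, and the bound follows from $\sqrt8<3$.

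If $N\geqslant3$, choose $\varepsilon^{2-4/N}=160(\log F)^2/F$. Then $\Lambda\sim4\log F$, so the second term of (4.2) is $F^{-2+o(1)}$. The first term has the stated size, and it dominates because $N/(2N-4)\leqslant3/2$. ∎

### 4.3 Lower Bounds

The next lemma expresses a dilemma. A controller who commits too much variance overshoots. One who never does so may run out of time inside $\mathcal O$.

**Lemma 4.6.** Let $D$ be bounded and open, let $\delta$ be positive and continuous on $\overline D$, and let $m>0$ and $0<a<1$. Let $\varphi\in C(\mathbb R^N)\cap C^2(D)$ take values in $[0,1]$, vanish outside $D$, and satisfy $-\Delta\varphi=m\varphi/\delta^2$ in $D$. Suppose that, for all $z\in D$ and $\ell\geqslant1$,
$$g(z)\geqslant2a,\qquad P_{\delta(z)^2/(2\ell)}h(z)-h(z)\geqslant ae^{-\ell}.\tag{4.8}$$
Then, for $\bar c>c\vee T^{-1/2}$,
$$\mathcal E(\bar c)\geqslant a\,P_{y_0}\varphi(x)\exp\Big(-1-\sqrt{m\log\big(2\sqrt{NT}\,\bar c/a\big)}\Big).$$

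*Proof.* Fix $u\in\mathscr C[c,\bar c]$. Define $L$ and $M$ by (3.4) with $t_1=T-a^2/(4N\bar c^2)$. Let $\rho$ be the first time $t\geqslant\rho_0$ at which
$$X_t\notin D,\qquad\text{or}\qquad t\geqslant t_1,\qquad\text{or}\qquad Y_t\geqslant\frac{\delta(X_t)^2}{2L(t)}.$$
Then $\rho\leqslant T$, and by right-continuity one of these conditions holds at $\rho$. On $[\rho_0,\rho)$ the drift (3.5) is nonnegative. Since $M$ is bounded and continuous, localization and Lemma 3.2 give
$$\mathbb E[M_\rho]\geqslant\mathbb E[M_{\rho_0}]\geqslant e^{-L(0)}P_{y_0}\varphi(x).\tag{4.9}$$

We claim that
$$\mathbb E[g(X_T)\mid\mathcal F_\rho]+(P_{Y_\rho}h-h)(X_\rho)\geqslant aM_\rho.\tag{4.10}$$
Both terms on the left are nonnegative. If $X_\rho\notin D$, then $M_\rho=0$. If $X_\rho\in D$ and $\rho\geqslant t_1$, the first term is at least $2a-2\sqrt{N\bar c^2(T-t_1)}=a$. In the remaining case, (4.8) and the monotonicity of $y\mapsto P_yh$ show that the second term is at least $ae^{-L(\rho)}$. This proves (4.10).

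Now combine (3.3), (4.9) and (4.10), and note that $L(0)^2=1+m\log(2\sqrt{NT}\,\bar c/a)$. ∎

*Proof of the lower bound in Theorem 4.1.* Fix $m_1>\mu$. Choose $\psi\in C_c^\infty(\mathcal O)$ and then $\eta\in(0,1/2)$ such that, with $\delta=d+2\eta$,
$$\int|\nabla\psi|^2<m_1\int\psi^2/\delta^2.$$
Take a smooth open set $D$ with $\operatorname{supp}\psi\subset D\Subset\mathcal O$. The first Dirichlet eigenvalue $m$ of $-\Delta\varphi=m\varphi/\delta^2$ on $D$ is less than $m_1$. It has a nonnegative eigenfunction $\varphi\in C^2(D)\cap C(\overline D)$ with maximum $1$, which we extend by zero. Clearly $P_{y_0}\varphi(x)>0$.

It remains to check (4.8). The first inequality holds for small $a$ because $\overline D\subset\mathcal O$. By Assumption 4.1 and compactness,
$$\nu_0:=\inf_{w\in\partial\mathcal O}\nu(B(w,\eta))>0.$$
Put $q=(1+\eta)/(1+2\eta)<1$. Since $d\leqslant1$, we have $d+\eta\leqslant q\delta$. Hence $\nu(B(z,q\delta(z)))\geqslant\nu_0$ for $z\in D$.

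Let $y=\delta(z)^2/(2\ell)$, so that $2\eta^2/\ell\leqslant y\leqslant2$. Restricting (3.1) to this ball and to $s\in[qy,y]$ gives
$$P_yh(z)-h(z)\geqslant\nu_0(1-q)\frac{2\eta^2}{\ell}(4\pi)^{-N/2}e^{-q\ell}.$$
For small $a$, this is at least $ae^{-\ell}$ for all $\ell\geqslant1$. Lemma 4.6 now gives $\liminf\log\mathcal E(\bar c)/\sqrt{\log\bar c}\geqslant-\sqrt{m_1}$. Let $m_1\downarrow\mu$. ∎

**Remark.** Assumption 4.1 cannot simply be omitted. If $\nu=0$, then $h$ is affine, and the constant control $\bar c$ gives $\mathcal E(\bar c)\leqslant K\bar c^{-N}$.

When $\mathcal O\neq\emptyset$, this is the only case with a power rate. Indeed, suppose $\nu(B_R)>0$. Take a ball $D\Subset\mathcal O$, $\delta\equiv2(R+1)$ and $q=1/2$. The same computation verifies (4.8) and gives $\mathcal E(\bar c)\geqslant\exp(-K\sqrt{\log\bar c})$ for large $\bar c$.

### 4.4 Examples with the Slowest Convergence

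For $N=1$, the lower bound in Theorem 4.2 follows from Theorem 4.1 with $H(z)=\big||z|-1\big|$. In higher dimensions we use many small targets. Let $e_1$ be the first coordinate vector.

*Proof of the lower bound in Theorem 4.2 for $N=2$.* For $k\geqslant5$, put $z_k=2^{-k}e_1$ and $r_k=4^{-k}$. Let $\mathcal O$ be $B_1$ with the origin and all closed discs $\overline B(z_k,r_k)$ removed, and let $d$ be the distance to its complement. Define
$$h(z)=\sum_{k\geqslant5}8^{-k}\log^+\frac{|z-z_k|}{r_k},\qquad H=h+\frac d2.$$
Then $H$ is $1$-Lipschitz. The function $h$ is subharmonic, harmonic in $\mathcal O$, and equal to $H$ outside $\mathcal O$. By the maximum principle it is the envelope of $H$, so the notation agrees with Section 2.

Fix $k$ and put $\lambda=(k-3)\log2$. We apply Lemma 4.6 with
$$D=\{2r_k<|z-z_k|<2^{-k-2}\},\qquad\varphi(z)=\sin\Big(\frac\pi\lambda\log\frac{|z-z_k|}{2r_k}\Big)\mathbf 1_D(z),$$
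$$\delta(z)=3|z-z_k|,\qquad m=9\pi^2/\lambda^2,\qquad a=8^{-k}/4.$$
A direct computation gives $-\Delta\varphi=m\varphi/\delta^2$ in $D$. On $D$ we have $d\geqslant r_k$, so $g\geqslant2a$.

The circle $\partial B(z_k,r_k)$ has $\nu$-mass $\pi8^{-k}$ and lies within $\delta(z)/2$ of any $z\in D$. With $y=\delta(z)^2/(2\ell)$, restricting (3.1) to $s\in[y/2,y]$ gives
$$P_yh(z)-h(z)\geqslant\frac{\log2}2\,8^{-k}e^{-\ell/2}\geqslant ae^{-\ell}.$$
So (4.8) holds. Moreover, $\varphi\geqslant1/2$ on an annulus of area at least $r_k^2$, so $P_{y_0}\varphi(x)\geqslant r_k^2/K$. For large $\bar c$ and all $k\geqslant5$, Lemma 4.6 yields
$$\log\mathcal E(\bar c)\geqslant-Kk-K\sqrt{F+k}\,/\,k.$$
Choose $k=\lceil F^{1/4}\rceil$. ∎

From now on, $N\geqslant3$. We first bound the probability that a ratcheting control finishes near a lattice.

**Lemma 4.7.** Let $\Gamma$ be a translate of $a\mathbb Z^N$, and let $0<r\leqslant a\leqslant\sqrt{y_0}$. For every $u\in\mathscr C[c,\bar c]$,
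$$\mathbb P\big(\operatorname{dist}(X_T,\Gamma)\leqslant r\big)\leqslant K(r/a)^{N-2}\log(e\bar c/c).$$

*Proof.* Put $\vartheta_s(z)=\sum_{\gamma\in\Gamma}p_s(z-\gamma)-a^{-N}$. Poisson summation gives $|\vartheta_s|\leqslant Ka^{-N}e^{-s/a^2}$ for $s\geqslant a^2$. Since $\vartheta_s\geqslant-a^{-N}$, we also have $\vartheta_s\geqslant-Ka^{-N}e^{-s/a^2}$ for all $s>0$. Define
$$\Xi(z,y)=r^{N-2}\int_{r^2+y}^\infty\vartheta_s(z)\,\mathrm ds,\qquad y\geqslant0.$$
This function is smooth with bounded derivatives, and $\partial_y\Xi=\frac12\Delta\Xi=-r^{N-2}\vartheta_{r^2+y}$. With $\beta=(r/a)^{N-2}$, the bounds on $\vartheta$ give a constant $K_1=K_1(N)$ such that
$$y\,\partial_y\Xi\leqslant K_1\beta,\qquad\Xi(x,y_0)\leqslant K_1\beta,\qquad\Xi(z,0)\geqslant K_1^{-1}\mathbf 1_{\{\operatorname{dist}(z,\Gamma)\leqslant r\}}-K_1\beta.$$
For the last inequality, keep the contribution of the nearest lattice point for $s\in[r^2,2r^2]$.

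The function $\Phi(t,z,b)=\Xi(z,b^2(T-t))-2K_1\beta\log b$ satisfies $\Phi_t+\frac12b^2\Delta\Phi=0$ and $\Phi_b\leqslant0$. Since $u$ is non-decreasing, Itô's formula gives $\mathbb E[\Phi(T,X_T,u_T)]\leqslant\Phi(0,x,c)$. Hence
$$\mathbb E[\Xi(X_T,0)]\leqslant K_1\beta\big(1+2\log(\bar c/c)\big),$$
which proves the lemma. ∎

On the other hand, small wells placed on a lattice lower the envelope by a fixed fraction of their depth. We use the critical scaling for perforated domains; see Cioranescu and Murat (1982).

**Lemma 4.8.** For $0<\theta\leqslant1/8$, put $r=\theta^{N/(N-2)}$ and $Z=\theta\mathbb Z^N\cap B_{1/8}$. Define
$$v(z)=(1-|z|^{2-N})^+,\qquad H^\theta(z)=v(z)-\big(r-\operatorname{dist}(z,Z)\big)^+.$$
Then $H^\theta$ is $N$-Lipschitz. Its envelope $h^\theta$ equals $v$ outside $B_1$ and satisfies
$$-r\leqslant h^\theta\leqslant v-K^{-1}r\,\mathbf 1_{B_{1/8}}.$$

*Proof.* The Lipschitz bound is immediate. The wells lie in $B_{1/4}$, so $\max\{1-|z|^{2-N},-r\}$ is a subharmonic minorant of $H^\theta$. It equals $H^\theta=v$ outside $B_1$. It remains to prove the upper bound on $B_{1/8}$, where $v=0$.

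Consider
$$G(z)=\theta^N\sum_{\gamma\in Z}\big(|z-\gamma|^{2-N}-(7/8)^{2-N}\big).$$
We have $G\leqslant0$ on $\partial B_1$. Since $Z$ has at least $K^{-1}\theta^{-N}$ points, we also have $G\geqslant K^{-1}$ on $B_{1/8}$. On each sphere $\partial B(\gamma,r/2)$ with $\gamma\in Z$, the relations $r^{N-2}=\theta^N$ and $r<\theta$ give
$$G\leqslant2^{N-2}+K\theta^N\sum_{n\in\mathbb Z^N,\ 0<|n|\leqslant1/\theta}|\theta n|^{2-N}\leqslant K_2,$$
where $K_2$ depends only on $N$.

On the closed balls $\overline B(\gamma,r/2)$ we have $h^\theta\leqslant H^\theta\leqslant-r/2$. On the rest of $B_1$, the function $h^\theta+rG/(2K_2)$ is subharmonic with nonpositive boundary values. It is therefore nonpositive, and the claim follows. ∎

*Proof of the lower bound in Theorem 4.2 for $N\geqslant3$.* For $k\geqslant N$, put
$$z_k=e_1/k,\qquad s_k=1/(4k^2),\qquad\theta_k=2^{-k},\qquad r_k=\theta_k^{N/(N-2)}.$$
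The closed balls $\overline B(z_k,s_k)$ are disjoint and lie in $B_1$. Define
$$H_k(z)=s_k^2\,H^{\theta_k}\big((z-z_k)/s_k\big),\qquad H=\sum_{k\geqslant N}H_k.$$
Let $h_k$ and $v_k$ be the corresponding rescalings of $h^{\theta_k}$ and $v$. The series $\sum H_k$ and $\sum h_k$ converge uniformly, and $H$ has Lipschitz constant at most $N\sum s_k\leqslant1$.

The sum $\sum h_k$ is a subharmonic minorant of $H$. It equals $H$ outside the sets $\{h_k<H_k\}\subset B(z_k,s_k)$. It is harmonic on each of these sets, by Lemma 3.1 and because $h_j$ is harmonic outside $\overline B(z_j,s_j)$. Thus Assumption 2.1 holds, and the maximum principle gives $h=\sum h_k$.

For any $u\in\mathscr C[c,\bar c]$, we have
$$\mathbb E[H(X_T)]-P_{y_0}h(x)=\sum_{k\geqslant N}\big(\mathbb E[H_k(X_T)]-P_{y_0}h_k(x)\big).$$
Every term is nonnegative by (3.2), so it suffices to bound one of them from below.

For large $k$, apply Lemma 4.7 with lattice spacing $s_k\theta_k$ and radius $s_kr_k$. Note that $(r_k/\theta_k)^{N-2}=4^{-k}$. Together with (3.2) for the subharmonic function $v_k$, this gives
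$$\mathbb E[H_k(X_T)]\geqslant P_{y_0}v_k(x)-Ks_k^2r_k4^{-k}\log(e\bar c/c).$$
Since $p_{y_0}(x-\cdot)$ is bounded below on $B_1$, Lemma 4.8 gives
$$P_{y_0}h_k(x)\leqslant P_{y_0}v_k(x)-K^{-1}s_k^{N+2}r_k.$$
Therefore
$$\mathcal E(\bar c)\geqslant s_k^2r_k\big(K^{-1}s_k^N-K4^{-k}\log(e\bar c/c)\big).$$

Let $k$ be the least integer with $4^k\geqslant F(\log F)^{2N+1}$. Then $s_k^N$ is of order $(\log F)^{-2N}$, while the second term in the bracket is $O((\log F)^{-2N-1})$. Since $r_k=(4^k)^{-N/(2N-4)}$, we conclude that
$$\mathcal E(\bar c)\geqslant F^{-N/(2N-4)}(\log F)^{-K}$$
for all large $\bar c$. This completes the proof of Theorem 4.2. ∎
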